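# A short proof that the log-determinant divergence is a squared metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Sra proved that the square root of the divergence $J(A,B)=\log\det\frac{A+B}{2}-\frac12\log\det(AB)$ is a metric on positive definite matrices. We give a short, self-contained proof, valid for real and complex matrices of every size. After a Cayley transform, the triangle inequality follows from two elementary bounds on the logarithm and one application of Cauchy–Schwarz. No separate scalar case is needed, and no inequality between ordered eigenvalues is used. The argument also identifies the cases of equality, and it reproves Zhang's extension of the theorem to unital $C^*$-algebras with a faithful tracial state.

## 1 Introduction

Positive definite matrices arise as covariances, kernels and quantum states, and one often needs to compare two of them. A popular measure of their dissimilarity uses just three determinants, and its square root is known to be a metric. This note addresses the question: *how little does it take to prove the triangle inequality?*

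**Notation.** We write $\mathbb{P}_n$ for the set of $n\times n$ Hermitian positive definite matrices. It contains the real symmetric positive definite matrices, so the real case is covered throughout. The operator norm is $\|\cdot\|$. The *Cayley transform* of $A\in\mathbb{P}_n$ is

$$S=(A-I)(A+I)^{-1}=(A+I)^{-1}(A-I). \tag{1}$$

This matrix is Hermitian, and its eigenvalues are $(\lambda-1)/(\lambda+1)$, where $\lambda$ runs over the eigenvalues of $A$. Hence $\|S\|<1$, and $S=0$ exactly when $A=I$.

**Background.** Cherian et al. [1] and Chebbi and Moakher [2] studied the divergence

$$J(A,B)=\log\det\left(\tfrac{A+B}{2}\right)-\tfrac12\log\det A-\tfrac12\log\det B,\qquad A,B\in\mathbb{P}_n, \tag{2}$$

now also called the S-divergence. The conjecture of [2] that $\sqrt J$ is a metric was settled by Sra [3, 4]. His theorem underlies Virosztek's proof of the corresponding result for the quantum Jensen–Shannon divergence [5], and Zhang [6] extended it to tracial operator algebras.

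The proofs in [3, 4, 6] have two stages. They first treat scalars through a Hilbert space embedding, and then handle noncommutativity with a rearrangement inequality for ordered spectra. A proof given by Zaghi [7; App. C.2] works with ordered singular values instead.

We avoid both stages. We move the *middle* point of the triangle to the identity and apply (1) to the two endpoints. The triangle inequality then takes the form of a Cauchy–Schwarz inequality for $\log\det(I-ST)$, which we deduce from the ordinary one.

The change of variables is classical. The closest earlier use of it is by Sra [8; Eq. (2.11) and §3.1], who records the identity behind our Lemma 2. He argues in the opposite direction, using the metric property of $\sqrt J$ to obtain a metric on strict contractions. The inequality in our Lemma 3 is a special case of the triangle inequality for that metric. Its scalar instance $\log(1+x^2)\le-\log(1-x^2)$ also appears in a discussion by Bachas et al. of the triangle inequality for the square root of Calabi's diastasis [9; §5]. Our contribution is the direct proof of Lemma 3 and the resulting route to the metric property, which to our knowledge are new.

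## 2 The $\delta_{\ell d}$ metric

We prove the main theorem of [3], together with its equality cases.

**Theorem 1.** *For every $n\ge1$, the function $\delta_{\ell d}:=\sqrt J$ is a metric on $\mathbb{P}_n$. Moreover, equality holds in*

$$\delta_{\ell d}(X,Y)\le\delta_{\ell d}(X,Z)+\delta_{\ell d}(Y,Z) \tag{3}$$

*if and only if $Z=X$ or $Z=Y$.*

The proof rests on one identity and one inequality. The identity plays the role of the law of cosines.

**Lemma 2** (cf. [8; Eq. (2.11)]). *Let $A,B\in\mathbb{P}_n$ have Cayley transforms $S,T$. Then $\det(I-ST)>0$, and*

$$J(A,B)=J(A,I)+J(B,I)+\log\det(I-ST). \tag{4}$$

*In particular, taking $B=A$,*

$$2J(A,I)=-\log\det(I-S^2). \tag{5}$$

*Proof.* By (1),

$$\frac{A+I}{2}\,(I-ST)\,\frac{B+I}{2}=\frac{(A+I)(B+I)-(A-I)(B-I)}{4}=\frac{A+B}{2}.$$

Taking determinants shows that $\det(I-ST)>0$. Taking logarithms and subtracting $\frac12\log\det A+\frac12\log\det B$ gives (4). Since $J(A,A)=0$, (5) follows. $\square$

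The inequality controls the cross term in (4).

**Lemma 3.** *Let $S,T$ be $n\times n$ Hermitian matrices with $\|S\|,\|T\|<1$. Then*

$$\log|\det(I-ST)|\le\sqrt{-\log\det(I-S^2)}\,\sqrt{-\log\det(I-T^2)}, \tag{6}$$

*and the inequality is strict if $S$ and $T$ are both nonzero.*

*Proof.* The matrix $M=I-ST$ is invertible because $\|ST\|<1$, and $M^*M=I-ST-TS+TS^2T$. Therefore

$$
\begin{aligned}
\log|\det M|=\tfrac12\log\det(M^*M)
&\le\tfrac12\operatorname{tr}(M^*M-I)\\
&=-\operatorname{tr}(ST)+\tfrac12\operatorname{tr}(S^2T^2)\\
&\le\sqrt{\operatorname{tr}\left(S^2+\tfrac12S^4\right)}\,\sqrt{\operatorname{tr}\left(T^2+\tfrac12T^4\right)}\\
&\le\sqrt{-\log\det(I-S^2)}\,\sqrt{-\log\det(I-T^2)}.
\end{aligned} \tag{7}
$$

The first inequality is $\log x\le x-1$, summed over the eigenvalues of $M^*M$. The second is Cauchy–Schwarz for the pairs $(-S,\,S^2/\sqrt2)$ and $(T,\,T^2/\sqrt2)$, with the trace inner product in each component. The third is $x+\frac12x^2\le-\log(1-x)$ for $0\le x<1$, summed over the eigenvalues of $S^2$ and of $T^2$. This last bound comes from truncating the Taylor series and is strict for $x>0$, which proves the final claim. $\square$

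*Proof (Theorem 1).* By (2), $J$ is symmetric. It is also unchanged under $(X,Y)\mapsto(PXP,PYP)$ for $P\in\mathbb{P}_n$, because the terms in $\log\det P$ cancel. Given $X,Y,Z\in\mathbb{P}_n$, put $A=Z^{-1/2}XZ^{-1/2}$ and $B=Z^{-1/2}YZ^{-1/2}$, and let $S,T$ be their Cayley transforms. Then

$$J(X,Y)=J(A,B),\qquad J(X,Z)=J(A,I),\qquad J(Y,Z)=J(B,I).$$

The eigenvalues of $I-S^2$ lie in $(0,1]$. So (5) gives $J(X,Z)\ge0$, with equality exactly when $S=0$, that is, when $X=Z$.

Next, (4), (6) and (5) give

$$J(A,B)\le J(A,I)+J(B,I)+\sqrt{2J(A,I)}\sqrt{2J(B,I)}=\left(\sqrt{J(A,I)}+\sqrt{J(B,I)}\right)^2,$$

which is (3). If $Z$ differs from both $X$ and $Y$, then $S,T\ne0$ and the inequality is strict. Otherwise equality is evident. $\square$

**Remark 4.** For $n\ge2$, the space $(\mathbb{P}_n,\delta_{\ell d})$ has no isometric embedding into a Hilbert space [4; §3.1]. This does not conflict with our use of Cauchy–Schwarz: the vectors in (7) depend on the middle point $Z$, and their inner product only bounds the cross term.

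## 3 Connections with earlier proofs

Table 1 compares the argument above with the proofs of Sra and Zhang.

| Step | Sra [3, 4] | Zhang [6] | This note |
|---|---|---|---|
| Point moved to $I$ | An endpoint | An endpoint | The middle point |
| Scalar triangle inequality | Schoenberg's theorems and a Gamma integral | An integral representation of $\log$ | Not needed |
| Passage from scalars to spectra | Minkowski's inequality | Minkowski's inequality | Not needed |
| Noncommuting arguments | Fiedler's inequality [10] | Fack–Kosaki inequality [11] | Identity (4) and chain (7) |
| Nonnegativity and definiteness | Strict log-concavity of $\det$ | Operator AM–GM and operator monotonicity of $\log$ | Identity (4) with $B=A$ |

Table 1: Ingredients of three proofs of the metric property.

The main saving is in the fourth row. Fiedler's inequality states that $\det(A+B)\ge\prod_i(\lambda_i^\downarrow(A)+\lambda_i^\downarrow(B))$ for $A,B\in\mathbb{P}_n$, with eigenvalues in decreasing order. It relates the spectra of three different matrices and needs a proof of its own. Zaghi's argument [7] also relates three spectra. It writes $J(X,Y)=\sum_i\log\cosh x_i$, where the $x_i$ are the ordered logarithms of the singular values of $X^{-1/2}Y^{1/2}$, and compares these vectors for the three sides of the triangle.

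In (7), by contrast, each scalar bound is applied to one matrix at a time. The interaction between $S$ and $T$ is handled by cyclicity of the trace and Cauchy–Schwarz.

## 4 Application: tracial $C^*$-algebras

Because the proof never orders eigenvalues, it carries over to operator algebras. This section is not needed for Theorem 1.

Let $\mathcal A$ be a unital $C^*$-algebra with a faithful tracial state $\tau$, and let $\mathcal A_{++}$ be its set of positive invertible elements. For $A,B\in\mathcal A_{++}$, define

$$\ell(A):=\tau(\log A),\qquad J_\tau(A,B):=\ell\left(\tfrac{A+B}{2}\right)-\tfrac12\ell(A)-\tfrac12\ell(B).$$

Multiplicativity of the determinant is replaced by the following fact, which goes back to Fuglede and Kadison [12]. We include the standard proof.

**Lemma 5.** *If $P,X\in\mathcal A_{++}$, then $\ell(PXP)=\ell(X)+2\ell(P)$.*

*Proof.* Put $X_t=P^tXP^t$ for $0\le t\le1$. Choose $c$ so large that $W_t=I-X_t/c$ satisfies $\sup_t\|W_t\|<1$. Then $\ell(X_t)=\log c-\sum_{k\ge1}\tau(W_t^k)/k$. The differentiated series converges uniformly, so cyclicity of $\tau$ gives

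$$\frac{d}{dt}\ell(X_t)=-\sum_{k\ge1}\tau(W_t^{k-1}\dot W_t)=\tau(X_t^{-1}\dot X_t).$$

Since $\dot X_t=(\log P)X_t+X_t\log P$, this derivative equals $2\ell(P)$. Integrate over $[0,1]$. $\square$

We now recover Zhang's theorem without von Neumann envelopes or generalized singular values.

**Theorem 6** ([6; Thm. 1.2]). *If $\mathcal A$ is a unital $C^*$-algebra with a faithful tracial state $\tau$, then $\sqrt{J_\tau}$ is a metric on $\mathcal A_{++}$.*

*Proof.* The function $J_\tau$ is symmetric, and by Lemma 5 it is invariant under $(X,Y)\mapsto(PXP,PYP)$ for $P\in\mathcal A_{++}$. As before, it suffices to consider a triple $A,B,I$ with middle point $I$.

Define the Cayley transforms $S,T$ of $A,B$ by (1). They are self-adjoint and have norm less than one. Put $M=I-ST$, $P=\frac{A+I}{2}$, $Q=\frac{B+I}{2}$ and $R=\frac{A+B}{2}$. The computation in Lemma 2 gives $PMQ=R$, so $M^*M=Q^{-1}RP^{-2}RQ^{-1}$. Two applications of Lemma 5 yield $\frac12\ell(M^*M)=\ell(R)-\ell(P)-\ell(Q)$, that is,

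$$J_\tau(A,B)=J_\tau(A,I)+J_\tau(B,I)+\tfrac12\ell(M^*M). \tag{8}$$

Taking $B=A$ and using the continuous functional calculus, we get

$$2J_\tau(A,I)=-\ell(I-S^2)\ge\tau\left(S^2+\tfrac12S^4\right). \tag{9}$$

By faithfulness, $J_\tau(A,I)>0$ unless $A=I$. Finally, the bound $\log x\le x-1$, Cauchy–Schwarz for $\tau$, and (9) give, as in (7),

$$\tfrac12\ell(M^*M)\le-\tau(ST)+\tfrac12\tau(S^2T^2)\le2\sqrt{J_\tau(A,I)\,J_\tau(B,I)}.$$

Substituting this into (8) proves the triangle inequality. $\square$

## 5 Conclusions and future work

The metric property of $\delta_{\ell d}$ follows from the Cayley identity (4) and the three elementary estimates in (7). The same steps give the equality cases for matrices and the metric property in unital $C^*$-algebras with a faithful tracial state. It would be interesting to know whether the quantum Jensen–Shannon metric, which [5, 6] obtain by integrating shifted copies of $J$, admits a similarly direct proof.

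## References

[1] A. Cherian, S. Sra, A. Banerjee, and N. Papanikolopoulos. Efficient similarity search for covariance matrices via the Jensen-Bregman LogDet divergence. In *International Conference on Computer Vision (ICCV)*, 2011.

[2] Z. Chebbi and M. Moakher. Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. *Linear Algebra and its Applications*, 436:1872–1889, 2012.

[3] S. Sra. A new metric on the manifold of kernel matrices with application to matrix geometric means. In *Advances in Neural Information Processing Systems (NIPS)*, 2012.

[4] S. Sra. Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144:2787–2797, 2016. Section numbers refer to arXiv:1110.1773.

[5] D. Virosztek. The metric property of the quantum Jensen-Shannon divergence. *Advances in Mathematics*, 380:107595, 2021.

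[6] T. Zhang. Metric properties: from $S$-divergence to quantum Jensen divergence. arXiv:2602.08164, 2026.

[7] A. Zaghi. Integrated information in relational quantum dynamics (RQD). arXiv:2502.12016, revised version.

[8] S. Sra. Positive definite functions of noncommuting contractions, Hua-Bellman matrices, and a new distance metric. arXiv:2112.00056, revised version.

[9] C. P. Bachas, I. Brunner, M. R. Douglas, and L. Rastelli. Calabi's diastasis as interface entropy. arXiv:1311.2202, 2013.

[10] M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the American Mathematical Society*, 30:27–31, 1971.

[11] T. Fack and H. Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific Journal of Mathematics*, 123:269–300, 1986.

[12] B. Fuglede and R. V. Kadison. Determinant theory in finite factors. *Annals of Mathematics*, 55:520–530, 1952.
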